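# Learning from Reference Summaries for All Submodular Objectives at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to select subsets when each example consists only of a ground set, a constraint and a reference solution. The ground sets come from a universe of $n$ items. The learner sees no value of the objective and is given no features for it. We present a polynomial-time online algorithm that learns two mixtures of submodular shells. Under cardinality, knapsack or matroid constraints, and after polynomially many examples, its average value is within a factor $\tilde O(n^{1/4})$ of that of the references, up to an inverse-polynomial additive term. This holds simultaneously for every normalized non-negative submodular objective, and for arbitrary references in arbitrary order. For any down-closed constraints that admit efficient constant-factor inference, the factor is $\tilde O(n^{1/3})$. The factors are unchanged when the objective is a mixture of polynomially many unknown submodular functions with observed, instance-dependent coefficients. Both exponents are optimal for polynomially many examples, even with optimal references, polynomially many value queries during training, and unlimited computation.

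## 1 Introduction

A function $f$ on the subsets of a finite set $N$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq N$. An item is then worth less when more has already been chosen. This makes submodular functions a natural model for the quality of a summary, and good summaries can be computed efficiently once the function is known. In applications it is rarely known.

Estimating it is difficult. With $n=|N|$, polynomially many value queries determine a monotone submodular function only to within a factor $\tilde\Theta(\sqrt n)$ [8]. Even on most sets from a fixed distribution, no polynomial-sample learner does better than $\tilde\Omega(n^{1/3})$ [1].

Lin and Bilmes [12] responded by restricting the function. They fix a collection of *shells*, which are templates that give a submodular function on each ground set. They then learn mixture weights from pairs of a ground set and a reference summary. Their risk bound is relative to the hinge loss attainable with those shells, so it is informative only if the shells were well chosen.

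The hardness results, however, concern estimating values, whereas the data and the task in [12] concern choosing sets. This leaves a basic question open. What can be learned from reference summaries if submodularity is all that we know about the objective?

In this paper we determine the answer up to logarithmic factors.

| Constraints | Polynomial-time learner | Every polynomial-sample learner |
|---|---|---|
| Cardinality, knapsack, matroid | $\tilde O(n^{1/4})$ | $\tilde\Omega(n^{1/4})$ |
| Down-closed, with efficient constant-factor inference | $\tilde O(n^{1/3})$ | $\tilde\Omega(n^{1/3})$ |

The entries are ratios between the average value of the references and that of the learner. The upper bounds allow a small additive term.

Our main result is the learner (Theorem 1 and Corollary 1). It never consults the objective, so a single run has the guarantee for all submodular objectives, including non-monotone ones. The references need not be optimal or consistent with one another. The objective may also vary with the instance, as a shell does. The lower bounds (Theorem 2) show that neither value queries during training nor exponential time would improve the exponents. In particular, under a length budget, choosing sets from references admits a polynomially better factor than estimating values from value-labeled data.

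## 2 Structured Prediction with an Unknown Objective

Fix a universe $N$ of $n\ge2$ items. An *instance* is a triple $x=(V,\mathcal Y,\beta)$. Here $V\subseteq N$ is the ground set, and $\mathcal Y\subseteq 2^V$ is a nonempty family of feasible summaries that is closed under taking subsets. The vector $\beta\in\{0,1\}^M$ records which of $M$ observed *tags* apply. Tags will describe how the objective depends on the instance. On a first reading one may take $M=1$ and $\beta=1$.

In rounds $t=1,\dots,T$, the learner sees $x_t$, outputs a random $\hat Y_t\in\mathcal Y_t$, and then sees a reference $Y_t\in\mathcal Y_t$. There is no other feedback.

We call $f$ *normalized* if $f(\emptyset)=0$, and a *polymatroid function* if it is normalized, monotone and submodular. We write
$$f(A\mid Z)=f(A\cup Z)-f(Z),\qquad \|f\|=\max_{e\in N}f(\{e\}).$$
For $C\subseteq N$, the random set $C(p)$ contains each item of $C$ independently with probability $p$.

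The learner accesses the constraints through two procedures.

**Definition 1** ($\rho$-approximate inference). *A deterministic procedure that, given $\mathcal Y$ and a routine evaluating a polymatroid function $g$, returns $I\in\mathcal Y$ with $g(I)\ge\rho\max_{Y\in\mathcal Y}g(Y)$.*

**Definition 2** ($\gamma$-rounding for $q$ sets). *A randomized procedure that, given $\mathcal Y$ and $I_1,\dots,I_q\in\mathcal Y$ with union $C$, returns $\hat S\in\mathcal Y$ such that $\mathbb E f(\hat S)\ge\gamma\,\mathbb E f(C(1/q))$ for every polymatroid function $f$.*

Here $0<\rho,\gamma\le1$. We assume that $1/\rho$ is an integer, which costs at most a factor two in $\rho$. Every family has $1$-rounding for $q=1$. Section 5 shows that the usual constraints have constant $\rho$ and $\gamma$ for all $q$.

## 3 Adaptive Shell Scores

For $u\in\mathbb R_+^N$, write $u(I)=\sum_{e\in I}u_e$ and define
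$$\operatorname{top}_K(u;S)=\max\{u(I): I\subseteq S,\ |I|\le K\}.$$
This is the weighted rank function of a uniform matroid, and hence a polymatroid function. For $K=1$ it is the facility location term $\max_{e\in S}u_e$. Both kinds of shell appear in [12]. We learn the reward vectors inside them, and add new shells as examples arrive.

We use two mixtures. The first builds a *shortlist*, which is a union of $q$ feasible sets. It is trained to list each item about $q$ times for every occasion on which a reference uses that item and the shortlist misses it. The second has facility location terms for past shortlists. It is trained to meet each past shortlist where later references meet it.

The informal reason that this works is as follows. A random $1/q$ part of a shortlist nearly spans it. If that part has low value, then a large overlap of a reference with the shortlist is mostly redundant. Small overlaps can be imitated one item at a time, and the second mixture does so. Thinning the shortlist loses a factor $q$, and the overlaps lose about $(n/q)^{1/3}$. These balance at $q=n^{1/4}$.

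## 4 Learning Adaptive Shell Mixtures

Fix $0<\varepsilon<1$ and an integer $1\le q\le n$. Set
$$\kappa=1+\lceil\log_2 n\rceil,\qquad D=\lceil\log_2(2n/\varepsilon)\rceil,\qquad J=\kappa D,$$
$$a=\lceil T^{3/4}\sqrt{MJn}\,\rceil,\qquad m=2a/\rho,\qquad \theta=\rho q/2,\qquad B=\theta m=qa.$$

### 4.1 Trackers and witnesses

References differ in size and items differ in frequency. We therefore divide the missed items among *trackers*. A tracker is a triple $j=(i,d,k)$, with a tag $i\le M$, a depth $d\le D$ and a size $k\in\{1,2,4,\dots,2^{\kappa-1}\}$. It is *active* in round $t$ if $\beta_{t,i}=1$.

In round $t$, an active tracker selects a part $C_t^j$ of the shortlist $C_t$. After the reference is revealed, it may receive a set $X_t^j\subseteq Y_t\setminus C_t$. Sets that are not otherwise assigned are empty. We call round $t$ a *listing* of $e$ if $e\in C_t^j$, and a *miss* of $e$ if $e\in X_t^j$.

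Each tracker divides time into its own *epochs*. An epoch ends after the round in which the tracker receives its $L_k$-th nonempty set of that epoch, where
$$L_k=\lceil 8nm/k\rceil\le 10nm/k.$$
The inequality holds because $k<2n$. The last epoch may be incomplete. Listings and misses are numbered from 1, separately for each tracker, epoch and item.

**Routing.** For each tag $i$ with $\beta_{t,i}=1$, start with $X=Y_t\setminus C_t$. For $d=1,\dots,D$, as long as $X\neq\emptyset$:

1. Give $X_t^j=X$ to the tracker $j=(i,d,k)$ with $k/2<|X|\le k$.
2. That tracker *keeps* the set $K_t^j$ of items of $X$ that have at least $2m$ earlier misses in its current epoch.
3. Replace $X$ by $X\setminus K_t^j$.

Anything left after depth $D$ is discarded.

**Witnesses.** For $h\ge1$, each miss of $e$ numbered $(h+1)m+1,\dots,(h+2)m$ has as its *witnesses* the listings of $e$ numbered $(h-1)B+1,\dots,hB$. Lemma 3 shows that these listings have already occurred. Let
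$$W^j_{s,t}=\{e\in K_t^j:\ \text{round } s\text{ is a witness of the miss of }e\text{ in round }t\}.$$
The construction has two properties.

- **(W1)** Each $e\in K_t^j$ lies in $W^j_{s,t}$ for exactly $B$ rounds $s$.
- **(W2)** $W^j_{s,t}\subseteq C_s^j$, and each $e\in C_s^j$ lies in $W^j_{s,t}$ for at most $m$ rounds $t$.

### 4.2 Projected updates

The learner stores vectors $u^j$ and $v^{j,s}$ in $\mathbb R_+^N$, all initially zero. The pair $(j,s)$ is *live* in round $t$ if $j$ is active and $s<t$ belongs to the current epoch of $j$. Let $\pi(W)$ be the uniform probability vector on $W$, with $\pi(\emptyset)=0$.

---

**Algorithm 1:** Learning two shell mixtures from references. In round $t$:

1. Form the scores
$$G_t(S)=\sum_{j=(i,d,k)\text{ active}}\operatorname{top}_{qk}(u^j;S),\qquad F_t(S)=\sum_{(j,s)\text{ live}}\operatorname{top}_1(v^{j,s};S).$$
2. Start with $C=\emptyset$. Repeat $q$ times: run inference on $G_t(\cdot\mid C)$ and add the result to $C$. Call the final set $C_t$.
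3. Run inference on $F_t$ to obtain $A_t$.
4. With probability $1/2$ output $A_t$. Otherwise output the rounding of $C_t$.
5. For each active $j=(i,d,k)$, let $C_t^j$ consist of the $\min(qk,|C_t|)$ items of $C_t$ with largest $u^j$. For each live $(j,s)$, let $z^j_{s,t}$ be the unit vector of an item of $A_t$ with largest $v^{j,s}$, or zero if $A_t=\emptyset$. Break ties by a fixed order.
6. Observe $Y_t$ and route the misses. For active $j$ and live $(j,s)$, update
$$u^j\leftarrow\max\bigl(0,\ u^j+\theta\mathbf 1_{X_t^j}-\mathbf 1_{C_t^j}\bigr),$$
$$v^{j,s}\leftarrow\max\bigl(0,\ v^{j,s}+\rho\,\pi(W^j_{s,t})-z^j_{s,t}\bigr).$$

---

Maxima of vectors are coordinatewise. A round uses $q+1$ inference calls, at most one rounding call, and further time polynomial in $n,M,T,1/\rho$ and $\log(1/\varepsilon)$. Only step 4 is random.

### 4.3 Analysis

**Theorem 1.** *Assume $\rho$-approximate inference and $\gamma$-rounding for $q$ sets, and let $T\ge\bigl(38n\kappa\sqrt{MJn}/(\rho\varepsilon)\bigr)^4$. For every sequence of instances and references, every tag $i$, and every polymatroid function $f$ on $N$, Algorithm 1 satisfies*
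$$\frac1T\sum_{t=1}^T\beta_{t,i}f(Y_t)\ \le\ \alpha\cdot\frac1T\sum_{t=1}^T\beta_{t,i}\,\mathbb E f(\hat Y_t)+\varepsilon\|f\|,$$
*where*
$$\alpha=\frac2\gamma\left(q+\frac{24J}{\rho^2}\Bigl(\frac nq\Bigr)^{1/3}\right).$$
*In particular, $q=\lceil n^{1/4}\rceil$ gives $\alpha\le52Jn^{1/4}/(\gamma\rho^2)$. The choice $q=1$ needs no rounding assumption and gives $\alpha\le50Jn^{1/3}/\rho^2$.*

The proof is in Appendix A. Note that $J=O(\log n\,\log(n/\varepsilon))$. The number of tags affects the number of examples needed, but does not enter $\alpha$.

Now allow observed coefficients $\beta\in[0,1]^M$, and consider objectives
$$f_x(S)=\sum_{i=1}^M\beta_i f_i(S)\tag{1}$$
whose components are all unknown. In [12] the components are given and the coefficients are learned, so (1) reverses those roles.

**Corollary 1.** *Assume the inference and rounding procedures of Theorem 1. From $\operatorname{poly}(n,M,1/\rho,1/\varepsilon)$ independent examples of any distribution over pairs $(x,Y)$, one can learn a randomized summarizer $h$ such that*
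$$\mathbb E f_x(Y)\le4\alpha\,\mathbb E f_x(h(x))+8\varepsilon\sum_{i=1}^M\|f_i\|$$
*for all normalized non-negative submodular $f_1,\dots,f_M$, monotone or not. The expectation includes the training sample. The running time and the number of procedure calls are polynomial.*

The proof is in Appendix B. If the references are optimal for $f_x$, or within a constant factor of optimal, the corollary compares $h$ with the optimum.

### 4.4 Lower bounds

**Theorem 2.** *Fix $c\ge1$ and let $n$ be large. Consider any learner that sees at most $n^c$ independent examples, asks for at most $n^c$ values of $f$, and then outputs a randomized summarizer $h$ with no further access to $f$. There are a polymatroid function $f$ with $\|f\|=O(\log n)$ and a distribution with exactly optimal references such that $\mathbb E f(Y)\ge1$ and $\mathbb E f(h(x))\le\mathbb E f(Y)/\alpha_0$. Here:*

*(a) $\alpha_0=\Omega(n^{1/4}/\log^{3/2}n)$, using cardinality constraints;*

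*(b) $\alpha_0=\Omega(n^{1/3}/\log n)$, using down-closed families given by $n$ maximal sets, for which exact inference is efficient.*

The constants depend on $c$. The proof is in Appendix C.

## 5 Application to Summarization

### 5.1 Constraints

A length budget is a knapsack constraint $\sum_{e\in S}c_e\le b$ with $c_e\ge0$. Quotas on disjoint topics or sources form a matroid constraint.

**Proposition 1.** *Cardinality, matroid and knapsack constraints have polynomial-time $\frac12$-approximate inference, and polynomial-time $\frac1{10}$-rounding for every $q\le n$.*

The proof is in Appendix B. The factor $\tilde O(n^{1/4})$ therefore applies to all three. Costs, budgets and matroids may change in every round.

### 5.2 Objectives

With $M=1$, the results cover any fixed submodular measure of quality, such as weighted coverage of concepts that the learner never sees. With $M=n$ and $\beta_i=\mathbf 1[i\in V]$, the form (1) includes
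$$\sum_{i\in V}\max_{e\in S}\delta_{ie},\qquad \sum_{i\in V}\min\Bigl\{\sum_{e\in S}\delta_{ie},\,a_i\Bigr\},\qquad \sum_{i\in V\setminus S}\ \sum_{e\in S}\delta_{ie}.$$
These are the facility location, saturated coverage and graph cut objectives. The non-negative similarities $\delta_{ie}$ and thresholds $a_i$ are unknown. Query terms can serve as further tags.

The model does require items, or item types, to come from a common finite universe. It does not cover arbitrary dependence on the instance, such as reclustering each ground set. Nor does it cover a score such as ROUGE that is defined from the hidden reference.

## 6 Related work

The closest work is that of Lin and Bilmes [12]. We take from it the form of the data, the two shell types, and the use of projected updates with approximate inference. Raman et al. [13] learn submodular utilities online over known features. Tschiatschek et al. [18] fit a parametric objective to reference sets by differentiating through a greedy algorithm. Ross et al. [14] compete with a given class of policies and use reward evaluations in training.

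Competing with a demonstrator for every reward in a class is the aim of apprenticeship learning. The bounds of Syed and Schapire [16] and of Joshi et al. [11] depend on a given finite set of features or rewards. Online inverse optimization, including the recent work of Gupta et al. [9], depends on the dimension of a known linear representation. These methods have much better guarantees when their models are correct. They give no polynomial guarantee here, since the polymatroid functions span a space of dimension $2^n-1$ and have no concise constant-factor approximations [1].

Earlier results for unrestricted submodular functions use information about values. They obtain $\tilde O(\sqrt n)$ from value queries [8], from labeled samples [1], or from comparisons [2]. Balkanski et al. [3] obtain the exponent $1/4$ in a different model, with one fixed optimization problem and random sets labeled by their values. In our model, a fixed problem with optimal references is solved by a single example. The difficulty comes from the changing ground sets.

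Several ingredients of our proofs are known. Lemma 2 is the quadratic potential argument behind approachability [4] and max-weight scheduling [17]. Choosing a random subset of a larger candidate set also appears in [3]. The non-monotone step uses the random-half and disjoint-solution arguments of [6, 10]. Theorem 2(a) combines the truncated uncrossing idea of Balcan and Harvey [1] with a block construction that hides the valuable items. Theorem 2(b) follows directly from their matroids.

## 7 Conclusions

On a universe of $n$ items, reference summaries alone suffice to compete in polynomial time under all normalized non-negative submodular objectives. The optimal factor is $\tilde\Theta(n^{1/4})$ for cardinality, knapsack and matroid constraints. It is $\tilde\Theta(n^{1/3})$ for general down-closed constraints with constant-factor inference. A better guarantee must use further assumptions, such as well-chosen shells. Our guarantees are averages over instances, and we have not optimized the polynomial sample size. Guarantees on individual instances when the references are optimal remain open.

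## Appendix A: Proof of Theorem 1

### A.1 Two standard facts

Fix an order on $N$, and let $S_{<e}$ denote the items of $S$ that precede $e$.

**Lemma 1.** *Let $f$ be a polymatroid function.*

*(a) If $S=C(1/q)$, then both $f(C)$ and $\mathbb E\sum_{e\in C}f(e\mid S)$ are at most $q\,\mathbb E f(S)$.*

*(b) If $W_s\subseteq K$ for all $s$, and each item of $K$ lies in exactly $B$ of the sets $W_s$, then $Bf(K)\le\sum_s f(W_s)$.*

*Proof.* The event $e\in S$ is independent of $S_{<e}$, so
$$\mathbb E f(S)=\frac1q\sum_{e\in C}\mathbb E f(e\mid S_{<e}).\tag{2}$$
The term $f(e\mid S_{<e})$ is at least $f(e\mid C_{<e})$ and at least $f(e\mid S)$. This gives (a). For (b), sum the inequalities $f(W_s)\ge\sum_{e\in W_s}f(e\mid K_{<e})$. ∎

**Lemma 2.** *Let $w_1=0$ and $w_{t+1}=\max(0,w_t+g_t)$, where $w_t\cdot g_t\le0$ for all $t$. Then $\|w_{t+1}\|_2^2\le\sum_{s\le t}\|g_s\|_2^2$. Moreover, $\sum_{s=t_0}^t g_s\le w_{t+1}$ coordinatewise for every $t_0\le t$.*

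*Proof.* We have $\|w_{t+1}\|_2^2\le\|w_t+g_t\|_2^2\le\|w_t\|_2^2+\|g_t\|_2^2$. The second claim follows from $g_s\le w_{s+1}-w_s$ and $w_{t_0}\ge0$. ∎

### A.2 The weights stay small

**Lemma 3.** *All witnesses of a miss occur before it. The final vectors $v^{j,s}$ satisfy*
$$\rho\sum_t\pi(W^j_{s,t})\le\sum_t z^j_{s,t}+v^{j,s},\qquad \sum_{j,s}\|v^{j,s}\|_2^2\le2MJT^2,\tag{3}$$
*where $t$ ranges over the rounds in which $(j,s)$ is live.*

*Proof.* Each call in step 2 increases $G_t(C)$ by at least $\rho G_t(Y_t\mid C)\ge\rho G_t(Y_t\mid C_t)$. Hence
$$G_t(Y_t\mid C_t)\le G_t(C_t)/(\rho q).$$

Consider an active tracker $j=(i,d,k)$. Pad $C_t^j$ to $qk$ entries with dummies of weight zero. Its $k$ lightest entries weigh at most $u^j(C_t^j)/q$ in total. Replace them by $X_t^j$, which has at most $k$ items and is disjoint from $C_t$. This shows that
$$u^j(X_t^j)\le\operatorname{top}_{qk}(u^j;C_t\cup Y_t)-\operatorname{top}_{qk}(u^j;C_t)+u^j(C_t^j)/q.$$
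Sum over active $j$ and use $G_t(C_t)=\sum_j u^j(C_t^j)$:
$$\sum_j u^j(X_t^j)\le\Bigl(\frac1{\rho q}+\frac1q\Bigr)G_t(C_t)\le\frac1\theta\sum_j u^j(C_t^j).$$

Thus Lemma 2 applies to the concatenation of the vectors $u^j$, whose updates do not involve witnesses. There are $MJn$ coordinates, and each step has entries of absolute value at most $q$. Every coordinate therefore stays at most $q\sqrt{MJnT}\le B$. By the second part of Lemma 2, for each tracker, item and interval of rounds,
$$\#\text{listings}\ \ge\ \theta\cdot\#\text{misses}-B.$$
A miss numbered above $(h+1)m$ is thus preceded in its epoch by at least $\theta(h+1)m-B=hB$ listings. This proves the first claim.

Since $W^j_{s,t}\subseteq Y_t$, the current vectors in round $t$ satisfy
$$\sum_{(j,s)\text{ live}}v^{j,s}\cdot\bigl(\rho\,\pi(W^j_{s,t})-z^j_{s,t}\bigr)\le\rho F_t(Y_t)-F_t(A_t)\le0.$$
Each of the at most $MJT$ pairs has a step of squared norm at most 2. Lemma 2 now gives (3). ∎

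### A.3 One epoch

From now on, fix a tag $i$ and a polymatroid function $f$, scaled so that $\|f\|\le1$. Put $S_t=C_t(1/q)$ and $\tau=(n/q)^{1/3}\ge1$.

**Lemma 4.** *Let $j=(i,d,k)$, and let $E$ be the set of rounds of one epoch of $j$ in which $j$ is active. Then*
$$\sum_{t\in E}f(K_t^j)\le\tau\sum_{t\in E}f(A_t)+\frac{24\tau}{\rho^2}\sum_{s\in E}\mathbb E f(S_s)+\frac{2n}{\rho B}\sum_{s\in E}\|v^{j,s}\|_1.$$

*Proof.* We drop the superscript $j$. All sums over rounds are over $E$.

*A common conditioning set.* Let $\lambda=L_k/\tau$, and choose $Z\subseteq N$ to minimize
$$\Phi(Z)=\lambda f(Z)+\sum_t f(A_t\mid Z).$$
Comparison with $\emptyset$ gives
$$L_k f(Z)\le\tau\sum_t f(A_t).\tag{4}$$

Fix a round $s\in E$ and any set $S\subseteq N$. Define
$$\Delta(X)=f(X\mid Z)-f(X\mid Z\cup S)=f(S\mid Z)-f(S\mid Z\cup X).$$
The second expression shows that $\Delta$ is nondecreasing in $X$ and that $0\le\Delta(X)\le f(S)$. The first shows that the vector $\delta$ with entries $\delta_e=\Delta(\{e\})$ lies in $[0,1]^N$. The inequality $\Phi(Z)\le\Phi(Z\cup S)$ gives
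$$\sum_t\Delta(A_t)\le\lambda f(S\mid Z)\le\lambda f(S).$$
Monotonicity of $\Delta$ gives $\delta\cdot z_{s,t}\le\Delta(A_t)$. Taking the inner product of the first inequality of (3) with $\delta$, we obtain
$$\sum_t\delta\cdot\pi(W_{s,t})\le\frac{\lambda f(S)+\|v^s\|_1}{\rho}.\tag{5}$$

*Small and large overlaps.* Every set $W$ satisfies both
$$f(W\mid Z)\le\sum_{e\in W}f(e\mid Z)\le|W|\,\delta\cdot\pi(W)+\sum_{e\in W}f(e\mid S)$$
and
$$f(W\mid Z)=\Delta(W)+f(W\mid Z\cup S)\le f(S)+\sum_{e\in W}f(e\mid S).$$
Let $r=k/\tau$. Use the first bound when $|W|\le r$ and the second otherwise. In either case,
$$f(W\mid Z)\le r\,\delta\cdot\pi(W)+\frac{|W|}{r}f(S)+\sum_{e\in W}f(e\mid S).$$
Apply this to $W=W_{s,t}$ and sum over $t$. By (W2), $\sum_t|W_{s,t}|\le mqk$, and each item of $C_s$ occurs at most $m$ times. Together with (5), this gives
$$\sum_t f(W_{s,t}\mid Z)\le\Bigl(\frac{r\lambda}\rho+\frac{mqk}r\Bigr)f(S)+m\sum_{e\in C_s}f(e\mid S)+\frac r\rho\|v^s\|_1.$$
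The set $S$ was arbitrary. Take $S=S_s$, take expectations, and apply Lemma 1(a):
$$\sum_t f(W_{s,t}\mid Z)\le\Bigl(\frac{r\lambda}\rho+\frac{mqk}r+mq\Bigr)\mathbb E f(S_s)+\frac r\rho\|v^s\|_1.\tag{6}$$

*Combining the witnesses.* Apply Lemma 1(b) to $f(\cdot\mid Z)$, using (W1). This gives
$$f(K_t)\le f(Z)+\frac1B\sum_s f(W_{s,t}\mid Z).$$
Sum over the at most $L_k$ rounds with $K_t\ne\emptyset$, and apply (4) and (6). Since $B=\rho qm/2$, $L_k\le10nm/k$ and $n/q=\tau^3$,
$$\frac1B\Bigl(\frac{r\lambda}\rho+\frac{mqk}r+mq\Bigr)\le\frac{20n}{\rho^2q\tau^2}+\frac{2\tau}\rho+\frac2\rho\le\frac{24\tau}{\rho^2}.$$
Finally, $r\le2n$ gives the last term of the lemma. ∎

### A.4 Summation

Let $N_d$ count the items, with multiplicity over rounds, that reach depth $d$ for tag $i$. Thus $N_1\le nT$, and $N_{D+1}$ items are discarded.

An epoch passes on at most $2mn$ items. A complete epoch receives more than $L_kk/2\ge4mn$ items. At each depth, at most $\kappa$ epochs are incomplete. Therefore $N_{d+1}\le N_d/2+2mn\kappa$, and
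$$N_{D+1}\le2^{-D}nT+4mn\kappa\le\frac{\varepsilon T}2+\frac{16n\kappa\sqrt{MJn}}\rho\,T^{3/4}.\tag{7}$$

The vectors $v^{j,s}$ with tag $i$ have at most $JTn$ coordinates in all. By (3), Cauchy–Schwarz and $B\ge T^{3/4}\sqrt{MJn}$,
$$\frac{2n}{\rho B}\sum_{j\text{ with tag }i}\ \sum_s\|v^{j,s}\|_1\le\frac{2n}{\rho B}\sqrt{JTn}\sqrt{2MJT^2}\le\frac{3n\sqrt J}\rho\,T^{3/4}.\tag{8}$$
By the assumption on $T$, the right sides of (7) and (8) sum to at most $\varepsilon T$.

Put $R_1=\sum_t\beta_{t,i}\mathbb E f(S_t)$ and $R_2=\sum_t\beta_{t,i}f(A_t)$. When $\beta_{t,i}=1$, every item of $Y_t$ is in $C_t$, is kept by a tracker with tag $i$, or is discarded. Use subadditivity, Lemma 1(a) for $f(C_t)$, and Lemma 4 for every epoch of the $J$ trackers with tag $i$. We get
$$\sum_t\beta_{t,i}f(Y_t)\le\Bigl(q+\frac{24J\tau}{\rho^2}\Bigr)R_1+J\tau R_2+\varepsilon T.$$
Step 4 gives $\sum_t\beta_{t,i}\mathbb E f(\hat Y_t)\ge(\gamma R_1+R_2)/2$. The theorem follows. ∎

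## Appendix B: Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** First suppose that the $f_i$ are monotone. Let $\Lambda=\lceil n/\varepsilon\rceil$, and run Algorithm 1 with the $M\Lambda$ tags $\mathbf 1[\beta_i\ge l/\Lambda]$, for $1\le l\le\Lambda$. For each $i$, the average of these tags over $l$ lies in $[\beta_i-1/\Lambda,\beta_i]$. Also $f_i\le n\|f_i\|$. Averaging Theorem 1 over $l$ and summing over $i$ therefore gives
$$\frac1T\sum_t f_{x_t}(Y_t)\le\frac\alpha T\sum_t\mathbb E f_{x_t}(\hat Y_t)+2\varepsilon\sum_i\|f_i\|.$$
Let $h_0$ apply steps 1–4 with the state from just before a uniformly random round. The state before round $t$ is independent of example $t$. Taking expectations gives
$$\mathbb E f_x(Y)\le\alpha\,\mathbb E f_x(h_0(x))+2\varepsilon\sum_i\|f_i\|.\tag{9}$$

Now let $f$ be normalized, non-negative and submodular. With $R=N(1/2)$, define
$$g_R(S)=\min\{f(X):S\cap R\subseteq X\subseteq R\},\qquad g=\mathbb E\,g_R.$$
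Each $g_R$ is normalized and monotone. It is submodular because the union and intersection of minimizers for $S$ and $S'$ are admissible for $S\cup S'$ and $S\cap S'$. Taking $X=S\cap R$ shows that $g(S)\le\mathbb E f(S\cap R)$ and $\|g\|\le\|f\|$.

For a lower bound, fix $S$. Let $R'$ agree with $R$ on $S$ and be its complement outside $S$. Then $R'$ has the same distribution as $R$. Minimizers for $g_R(S)$ and $g_{R'}(S)$ intersect exactly in $S\cap R$. Submodularity and non-negativity give $g_R(S)+g_{R'}(S)\ge f(S\cap R)$. Moreover, $f(S\cap R)+f(S\setminus R)\ge f(S)$. Taking expectations yields $g(S)\ge f(S)/4$.

Let $h$ delete each item of $h_0(x)$ independently with probability $1/2$, which preserves feasibility. Apply (9) to the functions $g$ obtained from $f_1,\dots,f_M$. The two bounds on $g$ give the corollary. The learner never has to compute these functions. ∎

**Proof of Proposition 1.** For maximizing a polymatroid function, deterministic polynomial-time algorithms achieve $1/2$ under a matroid constraint [7] and $1-1/\mathrm e$ under a knapsack constraint [15]. Cardinality is a special case of both.

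For a matroid, $\mathbf 1_C/q$ is dominated by the average of the $\mathbf 1_{I_l}$, so it lies in the matroid polytope. Randomized pipage rounding [5] takes a point $y$ of that polytope and, without evaluating $f$, returns an independent set. Its expected value is at least that of independent sampling with marginals $y$. This is $1$-rounding.

For a knapsack with costs $c$ and budget $b$, draw $S=C(1/q)$. Then $\mathbb E c(S)\le b$. If $c(S)>3b$, output $\emptyset$. Otherwise start from singletons, and merge parts while some two have a feasible union. At most five parts remain, since any two of them together cost more than $b$. Pad to five with empty parts and output one uniformly. By subadditivity, its expected value is at least $f(S)/5$.

Every item of $C$ costs at most $b$. As in (2),
$$\mathbb E\bigl[f(S)\mathbf 1[c(S)\le3b]\bigr]\ge\frac1q\sum_{e\in C}\mathbb E\bigl[f(e\mid S_{<e})\,\mathbf 1[c(S\setminus\{e\})\le2b]\bigr].$$
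Both factors in each term are nonincreasing in $S$, so they are non-negatively correlated by Harris's inequality. The indicator has mean at least $1/2$ by Markov's inequality. The right side is thus at least $\mathbb E f(S)/2$, which gives $\gamma=1/10$. ∎

## Appendix C: Proof of Theorem 2

Notation in this appendix is independent of Section 4. We may take $c$ to be an integer. Put $Q=2n^{c+1}$, $\ell=\lceil\log_2(n^2Q)\rceil$ and $m=2^\ell$.

Both parts use the uniform distribution on fixed instances $x_1,\dots,x_m$. Instance $i$ has a random secret $\sigma_i$, and the secrets are independent. They determine the references and the function $f$, whose values are integers in $[0,n]$.

**Lemma 5.** *Suppose that $\phi_i(S,\sigma_i)\in[0,H]$ and $\mathbb E\phi_i(S,\sigma_i)\le\mu$ for every $i$ and every fixed $S$ feasible for $x_i$. Then the learned summarizer satisfies*
$$\mathbb E\,\frac1m\sum_i\phi_i(h(x_i),\sigma_i)\le\mu+H/n.$$

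*Proof.* Fix the learner's training coins and the indices of the training examples. Each reference or function value takes at most $n$ bits. Hence the output belongs to a set of at most $2^Q$ randomized summarizers, and this set does not depend on the secrets.

For each such summarizer, average over its prediction coins. The resulting $m$ terms are independent, lie in $[0,H]$, and have means at most $\mu$. By Hoeffding's maximal inequality, the expected maximum of their average over the $2^Q$ summarizers is at most $\mu+H\sqrt{Q/m}\le\mu+H/n$. ∎

### C.1 Cardinality constraints

Let $p=\lfloor(n/(12288\ell^6))^{1/4}\rfloor=\Theta(n^{1/4}/\log^{3/2}n)$, and put
$$k=32\ell^3p,\qquad P=6kp/\ell,\qquad r=64\ell^3.$$
Arrange items into $k$ rows, each with $P$ blocks of $2\ell p$ items. This uses $12288\ell^6p^4\le n$ items. Any other items are ignored.

For each $i\le m$, independently choose a uniform block in every row and a uniform half of each chosen block. Let $V_i$ be the union of these halves. Instance $x_i$ asks for at most $k$ items of $V_i$. For a set $I$ of indices, let $\operatorname{ov}(I)$ be $k|I|$ minus the number of distinct blocks that they chose. With positive probability, both of the following hold.

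- **(P1)** Every set of $2\ell$ items in one block lies in fewer than $4\ell$ of the $V_i$.
- **(P2)** $\operatorname{ov}(I)\le2\ell|I|$ whenever $|I|\le2p$.

For (P1), a given set lies in a given $V_i$ with probability at most $2^{-2\ell}=m^{-2}$. The failure probability is thus at most $n^{2\ell}m^{4\ell}m^{-8\ell}\le m^{-2\ell}$.

For (P2), let $|I|=s\ge1$ and reveal its $ks$ block choices in turn. Each repeats an earlier block with conditional probability at most $s/P$. The probability of at least $2\ell s$ repeats is at most
$$\binom{ks}{2\ell s}\Bigl(\frac sP\Bigr)^{2\ell s}\le\Bigl(\frac{3ks}{2\ell P}\Bigr)^{2\ell s}\le m^{-2s}.$$
Summing over all $I$ gives at most $2/m$. Fix sets $V_i$ with both properties.

The secret of instance $i$ is a set $Y_i$ containing one independent uniform item from each of its $k$ halves. This set will be the reference. Put $L_i=V_i\setminus Y_i$ and $L_I=\bigcup_{i\in I}L_i$.

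**Block functions.** For $S$ inside a block $b$, let $\nu(S)=|\{i:S\subseteq L_i\}|$, and define
$$g_b(S)=8\ell\min(|S|,2\ell)-\nu(S)\,\mathbf 1[|S|\ge2\ell].$$
For $e\in b\setminus S$, property (P1) gives
$$g_b(e\mid S)=\begin{cases}8\ell,&|S|\le2\ell-2,\\ 8\ell-\nu(S\cup\{e\})\in[4\ell,8\ell],&|S|=2\ell-1,\\ |\{i:S\subseteq L_i,\ e\notin L_i\}|\in[0,4\ell],&|S|\ge2\ell.\end{cases}$$
These marginals are non-negative and do not increase as $S$ grows. So $g_b$ is a polymatroid function, and it is bounded by $16\ell^2$. If $e\in Y_i\cap b$, the display also gives $g_b(e\mid L_i\cap b)\ge1$. Let $g(S)=\sum_b g_b(S\cap b)$.

**The objective.** Define
$$\Psi(S,I)=g(S\cup L_I)-\sum_{i\in I}\bigl(g(L_i)-r\bigr),\qquad f(S)=\min\Bigl\{k,\ \min_{|I|\le p}\Psi(S,I)\Bigr\}.$$
A block chosen by $s\ge1$ members of $I$ contributes at most $16\ell^2(s-1)$ to $\sum_{i\in I}g(L_i)-g(L_I)$. By (P2), it follows that
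$$\Psi(S,I)\ge g(S\mid L_I)+32\ell^3|I|\qquad\text{for }|I|\le2p.\tag{10}$$
Thus $f$ is normalized, and it is clearly monotone. Also $\Psi(S,I)\ge k$ for $p<|I|\le2p$. Therefore $f(S)\le\Psi(S,I)$ for all $|I|\le2p$.

We check submodularity at $S,S'$. If either has value $k$, the inequality follows from monotonicity and $f\le k$. Otherwise choose minimizers $I,I'$. Submodularity and monotonicity of $g$ give
$$f(S)+f(S')\ge\Psi(S\cup S',I\cup I')+\Psi(S\cap S',I\cap I')\ge f(S\cup S')+f(S\cap S').$$

**The references are optimal.** We have $\Psi(Y_i,\emptyset)=g(Y_i)\ge k$. For $1\le|I|\le p$, the number of blocks that $i$ shares with members of $I\setminus\{i\}$ is at most $\operatorname{ov}(I\cup\{i\})\le4\ell|I|$. Every other block chosen by $i$ contributes at least 1 to $g(Y_i\mid L_I)$. By (10),
$$\Psi(Y_i,I)\ge k-4\ell|I|+32\ell^3|I|\ge k.$$
Hence $f(Y_i)=k$, the largest possible value.

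**The learner has low value.** We have $\|f\|\le8\ell$. For $S\subseteq V_i$,
$$f(S)\le\Psi(S,\{i\})=r+g(S\mid L_i)\le r+8\ell\,|S\cap Y_i|.$$
A fixed feasible $S$ has $\mathbb E|S\cap Y_i|\le k/(\ell p)=32\ell^2$. Apply Lemma 5 with $\phi_i=|S\cap Y_i|$ and $H=k\le n$. The learner's expected value is at most
$$r+8\ell(32\ell^2+1)\le328\ell^3\le11k/p.$$
The same bound holds for some fixed choice of the secrets. This proves (a).

### C.2 General constraints

We use the following theorem of Balcan and Harvey [1, Section 3.1]. For any polynomially bounded $m'$ and large $n$, there are $m'$ subsets of $N$ of a common size $k=\Theta(n^{1/3})$, and a number $r=O(\log n)$, with the following property. For every labeling of these sets as high or low, some matroid gives rank $k$ to the high sets and rank $r$ to the low sets.

Take $m'=mn$, and divide the sets into $m$ groups of $n$. The feasible sets of instance $i$ are the subsets of members of group $i$. Its secret is one uniformly chosen member, which is labeled high and serves as the reference. All other sets are labeled low. Let $f$ be the rank function of the resulting matroid. Each reference is optimal, and inference is exact by evaluating the $n$ members of the group.

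Assign each feasible $S$ to a member of its group that contains it, by a fixed rule. Let $\phi_i$ indicate that this member is the secret. Then $f(S)\le r+k\phi_i$. Lemma 5, with $\mu=1/n$ and $H=1$, bounds the learner's expected value by $r+2k/n=O(\log n)$. The references have value $k$. Fixing the secrets proves (b). ∎
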